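# The Price of Exact Uncertainty in Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luis et al. (2023a) characterize the exact posterior variance of a policy's value and propose to explore by maximizing an upper confidence bound built from it. We determine how well this maximization can be done in polynomial time. Consider an MDP with known dynamics, horizon $H$ and $n$ independent uncertain rewards. Under the exponential time hypothesis, the largest variance cannot be approximated within $n^{(H-1)/(2H-1)-\varepsilon}$. We give an algorithm with factor $\tilde O(Hn^{H/(2H+1)})$, so the lower bound is tight up to one step of the horizon. Over all horizons, the tightest variance bound that can be maximized efficiently is loose by a factor $\sqrt n$, up to $n^{\varepsilon}$. With Dirichlet posteriors over transitions on $S$ states, even a factor $2^{S^{1-\varepsilon}}$ is NP-hard. In each hard instance, all policies have the same mean value and the same value of the earlier variance bound of Zhou et al. (2020). The difficulty therefore lies entirely in the correction that makes the variance exact.

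## 1 INTRODUCTION

A Bayesian reinforcement learning (RL) agent can explore by preferring policies whose value is uncertain. Uncertainty Bellman equations (UBEs) support this strategy by bounding the posterior variance of the value through dynamic programming (O'Donoghue et al., 2018; Zhou et al., 2020). Luis et al. (2023a) remove the slack from these bounds. They identify a gap term whose subtraction gives the variance exactly, and they choose the next policy through the problem

$$\max_\pi\; J^\pi,\qquad J^\pi=\bar V^\pi+\lambda\sqrt{U^\pi}. \tag{1}$$

Here $\bar V^\pi$ and $U^\pi$ are the posterior mean and variance of the value, and $\lambda>0$.

Their theory evaluates a fixed policy, and they attack (1) by policy iteration without an optimality guarantee. The natural improvement would be a theory of control: an optimality equation, or any efficient planner, that preserves the benefit of the exact variance. We show how far such an improvement can go.

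**Our contribution.** For known dynamics, we place the best exponent of $n$ achievable in approximating $\max_\pi U^\pi$ between

$$\frac12-\frac1{4H-2}\qquad\text{and}\qquad\frac12-\frac1{4H+2}.$$

The lower bound assumes the exponential time hypothesis (ETH). For unrestricted horizons, the threshold is $n^{1/2}$ for the variance and $n^{1/4}$ for (1). For unknown dynamics, we prove NP-hardness within a nearly exponential factor. We also show that a simple guarantee, obtained by ignoring the gap term, is essentially the best possible.

**Related work.** The journal-length version of the exact UBE (Luis et al., 2023b) also treats (1) by local policy updates. For $\lambda<0$, known dynamics and Gaussian rewards, (1) is a second-order cone program (Delage and Mannor, 2010). Our first lower bound is thus specific to optimism. Mannor and Tsitsiklis (2011) prove hardness results for the aleatoric variance of the return, which is a different quantity.

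Exact optimization of an ellipsoidal confidence bound is NP-hard in linear bandits (Dani et al., 2008) and in Bayesian optimization (Wycoff, 2026). The same obstacle arises in RL with trajectory feedback (Efroni et al., 2021). Maximizing a Euclidean norm is also hard to approximate over general polytopes (Brieden, 2002) and over slices of the $\ell_1$ ball (Bhattiprolu, 2026). For the posterior variance in MDPs, we know of no earlier polynomial-factor lower bound, nor of an algorithm that improves on the elementary exponent $1/2$.

Our main reduction borrows several ideas. From Dinur and Manurangsi (2018) we take partial assignments to pseudorandom sets of clauses. As in their work, the approximation factor is measured in one parameter while the instance may be much larger. Isolating one member of a short list by a random polynomial evaluation is standard in proof systems (Ben-Sasson et al., 2020). Our two-trajectory analysis resembles the collision value of Dinur and Steurer (2014), and our use of fresh hash seeds resembles block-source extraction (Nisan and Zuckerman, 1996). The new step is to use each random transition twice: it selects the next constraint and hashes all earlier answers. This reuse yields the optimal limiting exponent.

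On the algorithmic side, our exponent $1/3$ for $H=1$ parallels that of Charikar et al. (2011) for label cover. Chlamtáč et al. (2023) obtain depth-dependent exponents for a minimization problem on monotone circuits.

## 2 PROBLEM STATEMENT

An MDP has $S$ states arranged in layers $1,\dots,H+1$. The first state is drawn from a known distribution $\rho$ on layer 1. Each action in layer $h\le H$ leads to layer $h+1$ according to $p(\cdot\mid s,a)$, and the last layer is terminal. Rewards are attached to *sites*, meaning state-action pairs and terminal states. Policies are Markov and may be randomized. Returns are undiscounted; Appendix B treats discounting.

**Assumption 1 (Independence).** Under the posterior, all rewards and all rows $p(\cdot\mid s,a)$ are mutually independent.

**Assumption 2 (Known dynamics or centered rewards).** Either $p$ is known, or every reward has posterior mean zero.

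These MDPs are acyclic, so the exact UBE applies to them. Assumption 2 narrows the class further, which only strengthens a lower bound.

Let $V^\pi$ be the expected return from $\rho$ in the sampled MDP. Write $\bar V^\pi$ and $U^\pi$ for its posterior mean and variance, and let $U^*=\max_\pi U^\pi$. We thus read (1) at the start of the episode. Equivalently, we read it at an added initial state with a single action.

Number the sites with uncertain rewards $1,\dots,n$, and let $\sigma_i$ be their posterior standard deviations. Let $d_i^{\pi,p}$ be the probability of visiting site $i$. Under Assumption 2, $\mathbb E[V^\pi\mid p]$ does not depend on $p$. The law of total variance then gives

$$U^\pi=\sum_i\sigma_i^2\,\mathbb E\big[(d_i^{\pi,p})^2\big]\;\le\;W^\pi:=\sum_i\sigma_i^2\,\mathbb E\big[d_i^{\pi,p}\big]. \tag{2}$$

In this setting $W^\pi$ is the bound of Zhou et al. (2020), and $W^\pi-U^\pi$ is the accumulated gap term of Luis et al. (2023a). Since $W^\pi$ is an ordinary value function under the mean dynamics, dynamic programming maximizes it.

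We will use the following reading of (2). Draw one MDP from the posterior and run two independent trajectories in it. If the uncertain sites are terminal and $\sigma_i=1$, then $U^\pi$ *is the probability that both trajectories end at the same uncertain site*.

Inputs are explicit tables of rational numbers. An algorithm *approximates $U^*$ within $\kappa$* if it returns a policy with $U^\pi\ge U^*/\kappa$. For known or Dirichlet rows, $U^\pi$ is computable in polynomial time, because the two trajectories together form a Markov chain on pairs of states. To rule out approximation, it therefore suffices to show that large and small values of $U^*$ are hard to distinguish.

ETH states that, for some $c>0$, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $O(2^{cN})$ (Impagliazzo et al., 2001). All algorithms in this paper are deterministic.

## 3 LIMITS OF PLANNING WITH THE EXACT VARIANCE

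Our main result needs only a constant horizon and no uncertainty about the dynamics.

**Theorem 1.** *Assume ETH and fix $H\ge2$. Consider MDPs with horizon $H$ and known dynamics whose only rewards are independent standard normal variables at the $n$ terminal states. No polynomial-time algorithm distinguishes*

$$U^*\ge n^{-H/(2H-1)}\qquad\text{from}\qquad U^*\le\frac{H(\log_2 n)^{4(H-1)}+3}{n}$$

*for all large $n$. Hence, for every $\varepsilon>0$, none approximates $U^*$ within $n^{(H-1)/(2H-1)-\varepsilon}$.*

*Proof.* See Appendix A.1. ∎

In these instances every policy has $\bar V^\pi=0$, $W^\pi=1$ and $U^\pi\ge1/n$. A planner cannot beat this trivial variance by more than a polylogarithmic factor, even when some policy attains nearly $n^{-1/2}$. The instances have size quasi-polynomial in $n$, so the factor is polynomial in the number of unknown parameters and not in $S$.

The next theorem shows that the exponent must depend on the horizon.

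**Theorem 2.** *For known dynamics, Algorithm 1 runs in polynomial time and approximates $U^*$ within*

$$\kappa=\min\Big\{\sqrt n,\;O\big(H\,n^{H/(2H+1)}\log^{3/2}(2n)\big)\Big\}.$$

*Proof.* See Appendix A.2. ∎

The exponent achieved at horizon $H$ equals the hardness exponent at horizon $H+1$. The two theorems also determine how tight a variance estimate can be if (1) is to remain solvable.

**Corollary 1.** *Consider known dynamics and unrestricted horizons. Let $\varepsilon>0$, and assume ETH for the negative statements.*

1. *There is an estimate with $U^\pi\le\hat U^\pi\le\sqrt n\,U^\pi$ for all $\pi$ such that $\bar V^\pi+\lambda(\hat U^\pi)^{1/2}$ can be maximized in polynomial time. No estimate has these properties with $n^{1/2-\varepsilon}$ in place of $\sqrt n$.*
2. *If the mean rewards are non-negative, (1) can be approximated in polynomial time within $1+n^{1/4}$, but not within $n^{1/4-\varepsilon}$.*

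*Proof.* Let $x_i=\sigma_id_i^{\pi,p}$, so that $U^\pi=\|x\|_2^2$. Set

$$\hat U^\pi=\max\big\{\sqrt n\,\|x\|_\infty^2,\;\|x\|_1^2/\sqrt n\big\}.$$

Both entries are at most $\sqrt n\,U^\pi$. Their geometric mean is $\|x\|_\infty\|x\|_1\ge U^\pi$. The resulting objective is a maximum of $n+1$ ordinary value functions, each of which can be optimized by dynamic programming.

For item 2, let $\pi_0$ maximize $\bar V^\pi$ and let $\hat\pi$ come from Theorem 2. Then $\max_\pi J^\pi\le J^{\pi_0}+n^{1/4}J^{\hat\pi}$, so the better of these two policies suffices.

When $\bar V^\pi\equiv0$, either improvement would approximate $U^*$ within $n^{1/2-\varepsilon}$. This contradicts Theorem 1 for large $H$. ∎

Unknown dynamics make the problem much harder.

**Theorem 3.** *Suppose the rewards are centered and $\sigma_i\le1$. Any policy maximizing $W^\pi$ satisfies $U^\pi\ge(U^*)^2/n$.*

*Conversely, fix $\varepsilon\in(0,1)$. Consider instances with $n\le S$, at most three actions per state, and known or Dirichlet rows, in which all policies have the same bound $W^\pi=\nu$. It is NP-hard to distinguish $U^*\ge(1-\varepsilon)\nu$ from each of the following:*

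1. *$U^*\le\nu^2/S^{1-\varepsilon}$, where $\nu$ is any fixed number in $\{1,\frac12,\frac14,\dots\}$;*
2. *$U^*\le 2^{-S^{1-\varepsilon}}\nu$, where $\nu$ depends on the instance.*

*Proof.* See Appendix A.3. ∎

By item 1, the guarantee $(U^*)^2/n$ cannot be improved to $(U^*)^2/n^{1-\varepsilon}$ unless P = NP. In this worst-case sense, a planner gains almost nothing from the gap term. The case $\nu=1$ shows that the hardness is not confined to tiny variances: it is NP-hard to tell whether $U^*$ is close to one or close to zero.

### 3.1 Toy Example

Let $H=1$, with $n-1$ equally likely initial states. Each has a *private* action, leading to its own terminal state with $\sigma=2$. Each also has a *shared* action, leading to one common terminal state with $\sigma=1$. All means are zero.

The exact UBE assigns variances 4 and 1 to these actions, so policy iteration chooses the private action everywhere. The private rewards then average out, and $U^\pi=4/(n-1)$. Choosing the shared action everywhere gives $U^\pi=1$. Policy iteration thus loses a factor of order $n$, whereas Algorithm 1 loses at most $\tilde O(n^{1/3})$ at this horizon. High variance requires decisions at different states to be coordinated, and our reductions encode satisfiability in that coordination.

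## 4 A NEAR-OPTIMAL VARIANCE PLANNER

Let the dynamics be known, and put $x^\pi=(\sigma_id_i^{\pi,p})_{i\le n}$. For a *bonus vector* $b\in\mathbb R^n_{\ge0}$, maximizing $\langle b,x^\pi\rangle$ is an ordinary MDP with reward $b_i\sigma_i$ at site $i$. Let $\pi_b$ be an optimal deterministic policy for it. The planner builds a list of bonus vectors and returns the $\pi_b$ with the largest variance.

**Heavy-tailed bonuses.** Fix a prime $P\in[2n,4n]$. For each $\alpha,\beta\in\{0,\dots,P-1\}$, define a bonus by

$$b_i=\Big\lceil\sqrt{P/k_i}\,\Big\rceil,\qquad k_i=1+\big((\alpha i+\beta)\bmod P\big). \tag{3}$$

**Pruned backups.** Fix a rational $\tau$ between $n^{1/(2H+1)}$ and $(1+1/H)\,n^{1/(2H+1)}$, and a set $I\subseteq[n]$. Attach a vector $c$ to every site: $\sigma_ie_i$ if it is the uncertain site $i\in I$, and zero otherwise. Put $v_s=c_s$ at terminal states. Going backwards, compute

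$$
\begin{aligned}
g_{s,a}&=c_{s,a}+\sum_{s'}p(s'\mid s,a)\,v_{s'}, & g_s&=\max_a g_{s,a},\\
M_s&=\max_a\|g_{s,a}\|_1, & t_s&=\frac{\|g_s\|_2^2}{\tau M_s},\\
v_s&=g_s\,\mathbf 1\{g_s>t_s\}, & b_{s,a}&=g_{s,a}\,\mathbf 1\{g_s\le t_s\}.
\end{aligned}\tag{4}
$$

Maxima, products and indicators of vectors are coordinatewise, and $t_s=0$ if $M_s=0$. Finally, let $v_0=\sum_s\rho(s)v_s$. The recursion plans for each site separately and discards small entries. The discarded parts become bonuses.

> **Algorithm 1: Variance maximization by pruned backups**
>
> 1. Let $\mathcal B$ contain the unit vectors and all vectors (3). Set $I=[n]$.
> 2. While $I\ne\emptyset$:
>    - Run (4), and add the indicator vector $\mathbf 1_I$ and all $b_{s,a}$ to $\mathcal B$.
>    - Remove from $I$ the $\lceil|I|/2\rceil$ elements with the smallest $v_0(i)$.
> 3. Return the policy $\pi_b$, $b\in\mathcal B$, with the largest variance.

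**Runtime complexity.** There are at most $\log_2(2n)$ passes, and each adds one bonus per state-action pair and one indicator. Every entry of a vector in (4) is some $\sigma_i$ times a sum of path probabilities, and the thresholds are used only in comparisons. The number of bonuses and all bit lengths are therefore polynomial.

## 5 CONCLUSIONS

The exact posterior variance is easy to evaluate but hard to maximize, even approximately. With known dynamics, the best achievable exponent under ETH is $\frac12-\frac1{4H}+O(H^{-2})$. With unknown dynamics, the guarantee obtained from the earlier, looser UBE is essentially optimal in the worst case.

The exact exponent for each fixed horizon remains open, as does a factor polynomial in $S$ for known dynamics. Our results concern the planning problem (1). They are not regret lower bounds, and they do not apply to methods such as posterior sampling that never solve it.

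# Supplementary Material

## A THEORY PROOFS

### A.1 Proof of Theorem 1

We use one external result, the quasi-linear PCP theorem (Ben-Sasson and Sudan, 2008; Dinur, 2007; see Theorem 6 of Dinur and Manurangsi, 2018).

> There are constants $\delta,c>0$ and a polynomial-time map from 3-CNF formulas with $N$ clauses to 3-CNF formulas $\Psi$ with $m=O(N\log^cN)$ clauses, with the following properties. If the input is satisfiable, so is $\Psi$. Otherwise, every assignment violates at least $\delta m$ clauses of $\Psi$.

We may assume that $m$ is large, and implied constants may depend on $H$ and $\delta$. Put $k=H-1$. Choose a prime $q$ with $m^{1/4}\le\log_2q\le m^{1/4}+2$. Set $n=q^{2k+1}$, and choose a prime $P\in[n^4,2n^4]$. Both primes can be found by exhaustive search in time $2^{O(m^{1/4})}$.

Split the clauses into $K=\lceil m^{1/3}\rceil$ groups of at most $2m/K$ clauses each. Let $X_j$ be the set of variables in group $j$. Call $B\subseteq[K]$ *small* if $|B|\le(1-\delta/2)K$. The first lemma is a standard disperser construction.

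**Lemma 1.** *In time $2^{O(m^{1/3})}$ one can construct sets $G_y\subseteq[K]$ for $y\in\mathbb F_q$, each of size at most $L=\lceil(2/\delta)\ln q\rceil$, such that every small set contains $G_y$ for at most $K+1$ values of $y$.*

*Proof.* Choose the sets one at a time. Track the potential $\sum_{B\text{ small}}2^{N_B}$, where $N_B$ counts the sets chosen so far that lie in $B$. A uniform $L$-tuple from $[K]$ lies in a given small set with probability at most $(1-\delta/2)^L\le1/q$. Some tuple therefore multiplies the potential by at most $1+1/q$, and exhaustive search finds it.

After $q$ steps the potential is at most $e2^K<2^{K+2}$, so every $N_B\le K+1$. The running time is $qK^L2^K\operatorname{poly}(m)$. ∎

**Pieces and fingerprints.** Fix an order on the variables, so that partial assignments are bit strings. For a string $z=(z^0,z^1,\dots)$, define the polynomial $[z](T)=\sum_iz^iT^i$. We use the following fact twice:

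$$\text{if }z\ne z'\text{ have equal length at most }m,\text{ then }[z]\text{ and }[z']\text{ agree at fewer than }m\text{ points of any field.} \tag{5}$$

A *piece* is a pair $(y,z)$, where $y\in\mathbb F_q$ and $z$ is an assignment to $\bigcup_{j\in G_y}X_j$ that satisfies all clauses in the groups $G_y$. The length of $z$ depends only on $y$ and is at most $6Lm/K=O(m^{11/12})$. In particular, any $k$ such strings have total length at most $m$.

A *fingerprint* is a symmetric matrix $\phi\in\mathbb F_P^{K\times K}$. For $\omega\in\mathbb F_P$, a piece $(y,z)$ *matches* $(\omega,\phi)$ if

$$\big[z|_{X_j\cap X_{j'}}\big](\omega)=\phi_{jj'}\qquad\text{for all }j\in G_y,\ j'\in[K].$$

**The MDP.** Non-terminal states record the whole history. An episode proceeds as follows.

1. The initial state is a uniform $\omega\in\mathbb F_P$. The agent chooses a fingerprint $\phi$, and then a uniform $y_1\in\mathbb F_q$ is drawn.
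2. For $h=1,\dots,k$, the agent either quits or plays a piece $(y_h,z_h)$ that matches $(\omega,\phi)$. A fresh uniform $y_{h+1}\in\mathbb F_q$ is then drawn.
3. The terminal states are the $n$ elements of $\mathbb F_q^{2k+1}$. An agent that never quit ends at
$$(y_1,\dots,y_{k+1},o_1,\dots,o_k),\qquad o_h=[z_1z_2\cdots z_h](y_{h+1}),$$
where $z_1z_2\cdots z_h$ is the concatenation. An agent that quit has a single action at each remaining step and ends at an independent uniform terminal state.

There are $k+1=H$ decisions. The MDP can be written down in time polynomial in $P^{K^2+1}\,n\,2^{O(m^{11/12})}$, which is $2^{O(m^{11/12})}$.

**Lemma 2.** *If $\Psi$ is satisfiable, then $U^*\ge q^{-H}$.*

*Proof.* Compute the fingerprint and all pieces from one satisfying assignment. The terminal state is then an injective function of $(y_1,\dots,y_{k+1})$ and does not depend on $\omega$. It is uniform on $q^H$ states, so (2) gives $U^\pi=q^{-H}$. ∎

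For the next two lemmas, suppose that every assignment violates at least $\delta m$ clauses, and fix any policy $\pi$. Call a piece *heavy* if a trajectory of $\pi$ plays it with probability at least $1/(kn)$, and *light* otherwise. This probability averages over $\omega$, so the set of heavy pieces is not random. A trajectory plays at most $k$ pieces, so at most $k^2n$ pieces are heavy.

Call $\omega$ *separating* if the following holds for all heavy pieces $(y,z),(y',z')$ and all $j\in G_y$, $j'\in G_{y'}$: whenever the restrictions of $z$ and $z'$ to $X_j\cap X_{j'}$ differ, their polynomials differ at $\omega$.

For separating $\omega$, let $Y(\omega,\phi)$ be the set of $y$ for which some heavy piece $(y,z)$ matches $(\omega,\phi)$. For other $\omega$, let $Y(\omega,\phi)=\emptyset$.

**Lemma 3.** *The initial state is separating with probability at least $1-1/n$. Moreover, $|Y(\omega,\phi)|\le m$ for all $\omega$ and $\phi$.*

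*Proof.* By (5) and a union bound, $\omega$ fails to separate with probability at most $(k^2n)^2K^2m/P$. This is at most $1/n$ for large $m$.

Let $\omega$ be separating, and take two heavy pieces $(y,z),(y',z')$ that match $(\omega,\phi)$. A variable assigned by both lies in some $X_j\cap X_{j'}$ with $j\in G_y$ and $j'\in G_{y'}$. The two restrictions to this set evaluate at $\omega$ to $\phi_{jj'}=\phi_{j'j}$, so they are equal.

All matching heavy pieces therefore extend to a single assignment. It satisfies every clause in the groups $B=\bigcup_{y\in Y(\omega,\phi)}G_y$. It also violates at least $\delta m$ clauses, which occupy at least $\delta K/2$ groups. Hence $B$ is small, and Lemma 1 gives $|Y(\omega,\phi)|\le K+1\le m$. ∎

**Lemma 4.** $U^\pi\le(Hm^{H-1}+3)/n$.

*Proof.* Run two independent trajectories side by side, marking the second with primes. By (2), $U^\pi$ is the probability that they end in the same state. We first set aside three events, each of probability at most $1/n$.

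- *They end in the same state and at least one of them quit.* The terminal state of a trajectory that quit is uniform and independent of everything else.
- *The first trajectory's $\omega$ is not separating.* This is bounded in Lemma 3.
- *Both play the same light piece.* The first plays at most $k$ pieces, and the second plays each light one with probability below $1/(kn)$.

Suppose they end in the same state and none of these events occurs. Then $y_h=y_h'$ and $o_h=o'_h$ for all $h$. Let $i$ be the first index with $z_i\ne z_i'$, and let $i=k+1$ if there is none.

For $h<i$, both trajectories play $(y_h,z_h)$. This piece is therefore heavy, and $y_h\in Y(\omega,\phi)$.

For $h>i$, the strings $z_1\cdots z_{h-1}$ and $z'_1\cdots z'_{h-1}$ are distinct and have equal length. Their polynomials agree at $y_h$, because $o_{h-1}=o'_{h-1}$.

Now fix $i\in[k+1]$, and define sets $R_h\subseteq\mathbb F_q$ on the whole probability space:

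- For $h<i$, let $R_h=Y(\omega,\phi)$.
- Let $R_i=\mathbb F_q$.
- For $h>i$, let $R_h$ be the set where $[z_1\cdots z_{h-1}]$ and $[z'_1\cdots z'_{h-1}]$ agree, provided both strings exist, are distinct and have equal length. Otherwise let $R_h=\emptyset$.

Each $R_h$ is determined before $y_h$ and $y_h'$ are drawn. Conditionally on the past, the event $y_h=y_h'\in R_h$ thus has probability $|R_h|/q^2$. By Lemma 3 and (5), $|R_h|\le m$ for $h\ne i$. All $k+1$ of these events therefore occur with probability at most

$$\frac1q\Big(\frac m{q^2}\Big)^k=\frac{m^k}{n}.$$

Sum over the $H$ values of $i$ and add the three events set aside. ∎

*Proof of Theorem 1.* We have $q^{-H}=n^{-H/(2H-1)}$ and $m\le(\log_2n)^4$. By Lemmas 2 and 4, a polynomial-time algorithm distinguishing the two cases would decide the original formula in time $\operatorname{poly}(N)+2^{O(m^{11/12})}=2^{o(N)}$. This contradicts ETH. The ratio of the two thresholds exceeds $n^{(H-1)/(2H-1)-\varepsilon}$ for large $n$. ∎

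### A.2 Proof of Theorem 2

Let $U_{\rm alg}$ be the variance of the returned policy, and let $f(b)=\max_\pi\langle b,x^\pi\rangle$. As in any ordinary MDP, history-dependent policies do not increase $f(b)$. For every $b\in\mathcal B$, the Cauchy–Schwarz inequality gives

$$f(b)=\langle b,x^{\pi_b}\rangle\le\sqrt{U_{\rm alg}}\,\|b\|_2. \tag{6}$$

Fix a policy $\pi^*$ attaining $U^*$, and write $x=x^{\pi^*}$. Let $\mathbb E^*$ denote expectation over its trajectory $s_1,a_1,\dots,s_{H+1}$. Let $\xi_s(i)$ be $\sigma_i$ times the largest probability of visiting site $i$ from state $s$. Put $\Lambda=n\ln(11n)$.

The heavy-tailed bonuses bound the typical size of $\xi_s$.

**Lemma 5.** *For every layer $h$, we have $\mathbb E^*\|\xi_{s_h}\|_2\le6\sqrt{\Lambda U_{\rm alg}}$.*

*Proof.* Draw $\alpha,\beta$ in (3) uniformly. The $k_i$ are then uniform on $[P]$ and pairwise independent. Since $b_i^2\le4P/k_i$, we have $\mathbb E\,b_i^2\le4(1+\ln P)\le4\ln(11n)$. Hence $\mathbb E\|b\|_2\le2\sqrt\Lambda$.

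Let $\xi\ge0$ have unit Euclidean norm. The event $k_i\le P\xi(i)^2$ implies $b_i\xi(i)\ge1$ and has probability $\lfloor P\xi(i)^2\rfloor/P$. These probabilities sum to some $\mu\in[1/2,1]$, because $P\ge2n$. By pairwise independence and Bonferroni's inequality, at least one of the events occurs with probability at least $\mu-\mu^2/2\ge3/8$. By homogeneity,

$$\mathbb E\max_ib_i\xi(i)\ge\tfrac38\|\xi\|_2\qquad\text{for all }\xi\ge0.$$

Given $b$, one may follow $\pi^*$ until layer $h$ and then head for the site maximizing $b_i\xi_{s_h}(i)$. All bonuses are non-negative, so $f(b)\ge\mathbb E^*\max_ib_i\xi_{s_h}(i)$. Averaging over $b$ and applying (6) gives

$$\tfrac38\,\mathbb E^*\|\xi_{s_h}\|_2\le2\sqrt{\Lambda U_{\rm alg}}.\qquad∎$$

Next we show that the sites removed in one pass carry little of the optimal variance.

**Lemma 6.** *If a pass removes the set $D$ from $I$, then*

$$\sum_{i\in D}x_i^2\le\Big(2\tau^H+6H\sqrt{\Lambda/\tau}\Big)U_{\rm alg}.$$

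*Proof.* Each coordinate of $\xi$ satisfies a Bellman optimality equation, so backward induction in (4) gives $0\le v_s\le g_s\le\xi_s$ at non-terminal states. The definitions also give

$$g_{s,a}\le v_s+b_{s,a},\qquad\|v_s\|_1\le\tau M_s,\qquad\|b_{s,a}\|_2^2\le\frac{\|\xi_s\|_2^2}{\tau}. \tag{7}$$

These are trivial when $M_s=0$. Otherwise, the first holds coordinate by coordinate. The second follows from $\|v_s\|_1\le\|g_s\|_2^2/t_s$. The third follows from $\|b_{s,a}\|_2^2\le\|b_{s,a}\|_\infty\|b_{s,a}\|_1\le t_sM_s$.

Let $F(s)$ be the optimal value from $s$ for the bonus $\mathbf 1_I$. We claim that $\|v_s\|_1\le\tau^{H+1-h}F(s)$ in layer $h$. This holds in the terminal layer. If it holds in layer $h+1$, then for $s$ in layer $h$,

$$M_s=\max_a\Big(\|c_{s,a}\|_1+\sum_{s'}p(s'\mid s,a)\|v_{s'}\|_1\Big)\le\tau^{H-h}F(s),$$

and the second inequality in (7) completes the induction. Thus $\|v_0\|_1\le\tau^Hf(\mathbf 1_I)$.

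For each $i\in D$, at least $|I|/2$ elements $j\in I$ satisfy $v_0(j)\ge v_0(i)$. Hence $v_0(i)\le2\|v_0\|_1/|I|$. Using $\sum_{i\in I}x_i\le f(\mathbf 1_I)$ and (6), we obtain

$$\sum_{i\in D}x_iv_0(i)\le\frac{2\tau^Hf(\mathbf 1_I)^2}{|I|}\le2\tau^HU_{\rm alg}. \tag{8}$$

The first inequality in (7) can be written as

$$c_{s,a}\le v_s-\sum_{s'}p(s'\mid s,a)v_{s'}+b_{s,a}.$$

Sum it along the trajectory of $\pi^*$, add the terminal identity $c_{s_{H+1}}=v_{s_{H+1}}$, and take expectations. The $v$-terms telescope, leaving

$$x_i\le v_0(i)+\mathbb E^*\sum_{h=1}^Hb_{s_h,a_h}(i)\qquad\text{for }i\in I. \tag{9}$$

Every $b_{s,a}$ belongs to $\mathcal B$. By (6) and (7),

$$\langle x,b_{s,a}\rangle\le f(b_{s,a})\le\sqrt{U_{\rm alg}/\tau}\;\|\xi_s\|_2.$$

Lemma 5 now gives

$$\mathbb E^*\sum_{h=1}^H\langle x,b_{s_h,a_h}\rangle\le6H\sqrt{\Lambda/\tau}\;U_{\rm alg}. \tag{10}$$

Multiply (9) by $x_i$, sum over $i\in D$, and apply (8) and (10). ∎

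*Proof of Theorem 2.* The list $\mathcal B$ contains the unit vectors and the all-ones vector. By (6),

$$U^*\le\|x\|_\infty\|x\|_1\le\sqrt n\,U_{\rm alg}.$$

For the second bound, the removed sets partition $[n]$ into at most $\log_2(2n)$ parts. The choice of $\tau$ gives $\tau^H\le e\,n^{H/(2H+1)}$ and $\sqrt{n/\tau}\le n^{H/(2H+1)}$. Summing Lemma 6 over the passes yields

$$U^*\le\log_2(2n)\Big(2e+6H\sqrt{\ln(11n)}\Big)\,n^{H/(2H+1)}\,U_{\rm alg}.$$

The running time was bounded in Section 4. ∎

### A.3 Proof of Theorem 3

We reduce from satisfiability of a 3-CNF formula with $m$ clauses. The construction has integer parameters $M\ge2$ and $R\ge0$, and we set $L=1+\lceil4m\ln M\rceil$. We may assume that $\varepsilon$ is rational.

**The gadget.** There is a state for each clause, a state for each variable, and an *exit* for each literal. At a clause state, the agent selects one of its literals. A known fair coin then sends it either to that literal's exit, through a waiting state, or to the state of that literal's variable. At the state of a variable $u$, the agent selects the exit of $u$ or the exit of $\neg u$. The gadget has three layers and $O(m)$ states.

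**The MDP.** A *round* consists of $M$ disjoint copies of the gadget, and a *phase* consists of $L$ consecutive rounds. The MDP has one start state followed by $R+1$ phases, so $H=3L(R+1)$. The exits of the last round are terminal and carry independent standard normal rewards. All other rewards are zero.

The start state and each non-terminal exit have a single action, with an independent $\operatorname{Dirichlet}(\alpha\bar p)$ row, where $\alpha=\varepsilon/H$. The mean $\bar p$ is uniform on the $Mm$ clause states of the next round, with one exception. Between two phases, half of the mean mass goes to a reward-free dead-end chain, and the other half is uniform on the clause states.

Every policy has $W^\pi=\nu:=2^{-R}$, and $S=O(mML(R+1))$.

The second moments of a Dirichlet row are

$$\mathbb E[p_ip_j]=\frac{\bar p_i\,\mathbf 1\{i=j\}+\alpha\,\bar p_i\bar p_j}{1+\alpha}.$$

Two trajectories at the same row therefore move as follows. The first draws its successor from $\bar p$. The second independently decides to *copy* it with probability $1/(1+\alpha)$, and otherwise draws its own successor from $\bar p$. Trajectories at different rows move independently. Since the MDP is layered, this description holds conditionally on the past.

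**Lemma 7.** *If the formula is satisfiable, then $U^*\ge(1-\varepsilon)\nu$.*

*Proof.* Fix a satisfying assignment. Select a true literal at every clause and the true exit at every variable. Two trajectories at the same clause state then leave by the same exit. They end at the same uncertain site if the first avoids the dead end and the second always copies it. This has probability $\nu(1+\alpha)^{-L(R+1)}\ge(1-\varepsilon)\nu$. ∎

**Lemma 8.** *If the formula is unsatisfiable, then $U^*\le\eta(1+\eta)^R\nu^2$, where $\eta=5m/M$.*

*Proof.* Fix a policy and one copy of the gadget. Assign each variable the value that its state selects with probability at least $1/2$, breaking ties arbitrarily. This assignment violates some clause.

Whichever literal the agent selects at that clause, it reaches that literal's exit with probability at most $3/4$, and any other exit with probability at most $1/2$. The same bound of $3/4$ on every exit holds for a randomized selection. Two trajectories move independently inside the gadget, so from this clause they reach the same exit with probability at most $3/4$. From a common uniformly random clause state, they therefore separate with probability at least $1/(4m)$.

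Condition on both trajectories entering a given phase. Let $t_j$ be the conditional probability that they leave its $j$-th round by the same exit. For $j\ge2$, they enter round $j$ by copying with probability at most $t_{j-1}$, and in that case their common clause state is uniform. Otherwise they move independently and enter the same gadget with probability $1/M$. Therefore

$$t_j\le\Big(1-\frac1{4m}\Big)t_{j-1}+\frac1M,\qquad\text{so}\qquad t_L\le e^{-(L-1)/(4m)}+\frac{4m}M\le\eta.$$

Both trajectories enter the next phase with probability at most $1/2$ from a common exit, and exactly $1/4$ from distinct exits. Each of the $R$ phase changes thus contributes a factor of at most $(1+\eta)/4$. The last phase contributes a factor of at most $\eta$. The claim follows from (2). ∎

*Proof of Theorem 3.* By Jensen's inequality, the Cauchy–Schwarz inequality and $\sigma_i\le1$,

$$U^\pi\ge\sum_i\sigma_i^2\big(\mathbb E\,d_i^{\pi,p}\big)^2\ge\frac{(W^\pi)^2}{\sum_i\sigma_i^2}\ge\frac{(W^\pi)^2}{n}.$$

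Since $\max_\pi W^\pi\ge U^*$, this proves the guarantee.

For hardness, fix an integer $k>3/\varepsilon$ and apply Lemmas 7 and 8.

For item 1, keep $R$ fixed and take $M=5m^k$. Then $S=O(m^{k+2}\log m)$, and for large $m$,

$$\eta(1+\eta)^R\le2^Rm^{1-k}\le S^{-(1-\varepsilon)}.$$

For item 2, take $M=10m$ and $R=m^k$. Then $\eta=1/2$ and $S=O(m^{k+3}\log m)$. For large $m$,

$$\eta(1+\eta)^R\nu^2\le(3/4)^R\,\nu\le2^{-S^{1-\varepsilon}}\nu.$$

Both reductions run in polynomial time. ∎

## B THEORY EXTENSIONS

### B.1 Discounting

In a layered MDP, a discount $\gamma\in(0,1)$ can be absorbed into the rewards, so Theorem 2 holds unchanged. Our hard instances have rewards only in the last layer. Discounting multiplies every $U^\pi$ and $W^\pi$ in them by $\gamma^{2H}$, which preserves all inapproximability factors.

### B.2 Known Rewards

The main text of Luis et al. (2023a) assumes known rewards and unknown transitions. To place our hard instances in that setting, give each Gaussian terminal state a single action. Let its row be an independent $\operatorname{Dirichlet}(1,1)$ distribution over two new terminal states with known rewards $+1$ and $-1$, and extend the dead-end chain by one step.

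The values of the former Gaussian states are then independent and uniform on $[-1,1]$. Every $\bar V^\pi$ remains zero, and every $U^\pi$ and $W^\pi$ is multiplied by $1/3$. The inapproximability factors of Theorems 1 and 3 therefore persist at the cost of one forced step, with $n$ counting the new uncertain rows.
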